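# Model-Free Federated Q-Learning at the Limit of Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free federated reinforcement learning in tabular episodic MDPs with $S$ states, $A$ actions and horizon $H$, where each of $M$ agents takes $T$ steps. The known guarantees for federated Q-learning allow at least $SAH$ communication rounds and contain a burn-in regret proportional to $MSA$. We show that neither is necessary when initial states are drawn from a fixed distribution. Our algorithm, FedQ-Replay, stores $O(SAH)$ numbers and has regret $\tilde O(\sqrt{H^2SAMT}+MH^2+H^6SA)$. It changes its policy $\tilde O(H)$ times and communicates in $\tilde O(H^2)$ rounds. The first two regret terms and the number of policy changes are optimal up to logarithms, even among model-based algorithms. The number of agents for which model-free learning has a linear speedup thereby grows from $T/(H^{10}SA)$ to the optimal $SAT/H^2$. A variant, FedQ-Local, attains the minimax rate with $O(\log M)$ rounds, whatever the values of $S,A,H$ and $T$. The results rest on a policy that regenerates past data from visit counts, and on a potential inequality for power-mean Bellman backups.

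## 1 Introduction

In federated learning (McMahan et al., 2017), clients train a common model through a server while keeping their raw data. In reinforcement learning (RL), the clients also decide which data to collect. Ideally, $M$ agents taking $T$ steps each incur no more regret than one agent taking $MT$ steps. This is called a linear speedup.

Zheng et al. (2024) obtained the first linear speedup with logarithmic communication for *model-free* algorithms, which store value tables and no transition model. Their algorithms use $O(MH^3SA\log T)$ rounds. Their regret bounds include a burn-in term $M\,\mathrm{poly}(H,S,A)$, which they suggested may be unavoidable. Later work reached the minimax rate $\sqrt{H^2SAMT}$ (Zheng et al., 2025) and showed that it holds once $T\gtrsim MH^{10}SA$ (Zhang et al., 2025).

In all these results, the number of rounds and the burn-in per agent grow with the size of the Q-table. A larger problem therefore supports *fewer* agents. A model-based learner can avoid this by designing its exploration inside a stored model (Zhang et al., 2022), but the model takes $S^2AH$ memory. This leaves the following question.

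> *Can a model-free algorithm use as many agents, and change its policy as rarely, as the best model-based algorithm?*

We answer yes, up to logarithmic factors, for initial states drawn independently from an unknown distribution. Zheng et al. (2024) let an adversary choose the initial states. We prove that this forces every algorithm to pay a burn-in linear in $S$, so some restriction on the initial states is needed.

- **Algorithmic Design.** FedQ-Replay follows a fixed schedule, and its agents upload only rewards, visit counts and sums of values. It has three elements. 1) *Count-based replay:* playing actions in proportion to past visit counts regenerates the old data, which replaces a stored model. 2) *Power-mean exploration:* a smoothed Q-learning update spreads the agents over all promising actions at once. 3) *Shrinking optimism:* a slowly decreasing bonus multiplier bounds the regret of each policy before it is deployed.

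- **Performance Guarantees.** The regret is $\tilde O(\sqrt{H^2SAMT}+MH^2+H^6SA)$, and we prove that the term $MH^2$ is necessary. Already for one agent, the result lowers the switching cost of minimax-optimal model-free learning from $\tilde O(H^2SA)$ (Zhang et al., 2020) to the optimal $\tilde O(H)$. FedQ-Local matches the best known model-free burn-in while communicating $O(MHSA\log M)$ scalars in total. Table 1 gives a comparison.

- **Technical Novelty.** Existing analyses charge each round to a single state-action-step triple. We use one global potential instead. If the current policy gives substantial weight to triples whose bonuses are then halved, the smoothed value moves by a $1/\tilde O(H)$ fraction of its error, however many alternative policies exist.

**Table 1.** Comparison of related algorithms. Logarithmic factors are omitted unless shown, and a dash means not compared. The three earlier model-free algorithms allow adversarial initial states.

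| Type | Algorithm | Leading regret | Rounds | Communication cost | Minimax rate once |
|---|---|---|---|---|---|
| Model-based | Multi-batch RL (Zhang et al., 2022) | $\sqrt{H^2SAMT}$ | $H$ | – | $T\ge \frac{MH^2}{SA}+\frac{\mathrm{poly}(H,S,A)}{M}$ |
| Model-based | Fed-UCBVI (Labbi et al., 2025) | $\sqrt{H^2SAMT}$ | $HSA(\log T+M\log\log T)$ | – | – |
| Model-free | FedQ-Bernstein (Zheng et al., 2024) | $\sqrt{H^3SAMT}$ | $MH^3SA$ | $M^2H^4S^2A$ | – |
| Model-free | FedQ-Advantage (Zheng et al., 2025) | $\sqrt{H^2SAMT}$ | $H^2SA$ | $MH^3S^2A$ | $T\ge MH^{12}S^3A^2$ |
| Model-free | FedQ-EarlySettled-LowCost (Zhang et al., 2025) | $\sqrt{H^2SAMT}$ | $MH^3SA$ | $M^2H^4S^2A$ | $T\ge MH^{10}SA$ |
| Model-free | **FedQ-Replay** | $\sqrt{H^2SAMT}$ | $H^2$ | $MH^2SA$ | $T\ge \frac{MH^2}{SA}+\frac{H^{10}SA}{M}$ |
| Model-free | **FedQ-Local** | $\sqrt{H^2SAMT}$ | $\log M$ | $MHSA$ | $T\ge MH^{10}SA$ |

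## 2 Background and Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, and $\mathbb I$ for an indicator. The symbol $\tilde O$ hides powers of $\log(MSAHT/\delta)$.

### 2.1 Preliminaries

**Tabular Episodic MDP.** There are $S$ states, $A$ actions and $H$ steps per episode. The letter $z$ always denotes a triple $(x,a,h)$ of state, action and step, and $Z=SAH$. Playing $z$ gives a deterministic reward $r(z)\in[0,1]$ and a next state drawn from $P_z$. Each initial state is drawn independently from $\rho$. All of $r$, $P$ and $\rho$ are unknown. We write $P_zf$ and $\rho f$ for expectations of a function $f$ of the state, and set $\tau_h=H-h+1$.

**Policies and Value Functions.** A policy $\pi$ specifies action distributions $\pi_h(\cdot\mid x)$. Its value function is $V_h^\pi$, and it visits $z$ with probability $d^\pi(z)$. The optimal value functions are $V^\star_h$ and $Q^\star_h$. With $\mathrm{gap}(z)=V_h^\star(x)-Q_h^\star(x,a)\ge0$, the regret of one episode is

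$$\mathrm{reg}(\pi):=\rho V_1^\star-\rho V_1^\pi=\sum_z d^\pi(z)\,\mathrm{gap}(z).$$

### 2.2 The Federated RL Framework

As in Zheng et al. (2024), $M$ synchronized agents each play $J$ episodes in independent copies of the MDP. Between episodes they can communicate with a server without latency. We put $T=HJ$ and $K=MJ$, and assume that $T$ is known. If agent $m$ uses $\pi^{m,j}$ in its $j$-th episode, then

$$\mathrm{Regret}(T)=\sum_{m=1}^M\sum_{j=1}^J\mathrm{reg}(\pi^{m,j}).$$

By Lemma B.1, the same sum evaluated at the realized initial states is at most $2\,\mathrm{Regret}(T)+\tilde O(H)$ with high probability.

A *round* consists of a broadcast and one reply from each agent. The *communication cost* is the total number of scalars exchanged. A *deployment* is a maximal period during which no agent changes its policy. We call an algorithm *model-free* if the server and each agent store $O(SAH)$ numbers.

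## 3 Algorithm Design

### 3.1 The FedQ-Replay Algorithm

The algorithm runs in epochs $i\in[L]$, each made of iterations $t=0,\dots,R$. For a failure probability $\delta\in(0,1)$, its parameters are

$$\epsilon_i=2H\left(\tfrac{399}{400}\right)^{i-1},\qquad L=\min\Big\{i\ge1:\epsilon_i\le\sqrt{H^3SA/K}\Big\},\qquad \kappa=\frac1{2L},\qquad \lambda_i=1-(i-1)\kappa,$$

$$p=6H\log(80AH),\qquad R=\lceil p/\kappa\rceil,\qquad \xi=\frac1{80H},\qquad \iota=\log\frac{10ZL(R+1)(H+2)}{\delta},\qquad \theta=\frac{16R\iota}{\xi\kappa},$$

$$\eta_0=\frac1{256H^2},\qquad \eta_i=\eta_0(1\wedge\epsilon_i),\qquad n_i=\left\lceil\frac{400ZH\theta}{R\epsilon_i}\right\rceil,\qquad \Lambda_i=\left\lceil\frac{64\iota}{\eta_iH\theta}\right\rceil .$$

Thus $L=O(\log(2K))$, $R=O(HL\iota)$ and $\theta=O(H^2L^2\iota^2)$. We will also use $\lambda_{L+1}=1/2$, $R\ge52H$ and $\theta\ge10^5H^2\iota$. The constants are not optimized.

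The server keeps counts $N(z)$, bonuses $b(z)$ and a reference function $V_h(x)$, with $V_{h}=0$ for $h=H+1$. To *promote* a triple is to halve its bonus. A triple is *known* once it has been promoted. Within epoch $i$ we write $\lambda=\lambda_i$ and $\lambda'=\lambda-\kappa$, and $w(z)$ is the value of $b(z)$ at the start of the epoch.

**Count-Based Replay.** Let $\nu$ be the number of episodes used in exploration rounds so far. The replay policy is

$$\mu_h(a\mid x)\propto N(z)\,\mathbb I[z\text{ is known}],$$

and it is uniform where no action is known. A *replay round of multiplicity $\Lambda$* consists of $\Lambda\nu$ fresh episodes of $\mu$. For each triple of interest, the agents report its reward, its number of visits, and the sums of the broadcast functions over the next states. The server obtains the total visit number $k(z)$ and the empirical mean $\hat P_zf$ of each broadcast function $f$. Replay rounds do not change $N$ or $\nu$.

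**Calibration.** Each iteration starts with a replay round for the functions $V$ and $V^2$. Its multiplicity is $\Lambda_i$ if $t=0$ and $1$ otherwise. Let $D_z(x')=V_h(x)-V_{h+1}(x')$. For every known $z$ not yet calibrated in this epoch, the server sets

$$G(z)=\max\Big\{\lambda w(z),\ \hat P_z(D_z-\eta D_z^2)-r(z)-w(z)/2\Big\},\tag{1}$$

where $\eta=\eta_0$ if $b(z)=1/32$ and $\eta=\eta_i$ otherwise. It then defines the costs

$$c^t(z)=\begin{cases}G(z)-\lambda' b(z)&\text{if $z$ is known},\\ \kappa\tau_h&\text{if $z$ is unknown}.\end{cases}\tag{2}$$

**Power-Mean Q-Update.** Set $U^t_{H+1}=0$. For $h=H,\dots,1$, the server runs a replay round of multiplicity $1$ and updates the triples of step $h$:

$$Q^t(z)=\begin{cases}c^t(z)&\text{if $z$ is unknown},\\ c^t(z)+\hat P_zU^t_{h+1}&\text{if $z$ was calibrated in iteration $t$},\\ Q^{t-1}(z)+c^t(z)-c^{t-1}(z)+\hat P_z(U^t_{h+1}-U^{t-1}_{h+1})&\text{otherwise.}\end{cases}\tag{3}$$

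It then computes

$$U_h^t(x)=\Big(\frac1A\sum_aQ^t(x,a,h)^{-p}\Big)^{-1/p},\qquad \pi^t_h(a\mid x)\propto Q^t(x,a,h)^{-(p+1)}.\tag{4}$$

**Exploration and Promotion.** The agents play $n_i$ episodes of $\pi^t$. In each episode, the visits up to and including the first unknown triple are added to $N$. If the episode meets no unknown triple, all its visits are added. The server then promotes each triple that has not yet been promoted in this epoch and is either

- unknown with $N(z)\ge32\theta$, or
- known with $N(z)b(z)\ge2H\theta$.

**Reference Update.** Let $\sigma_h=\frac23e^{-\tau_h/(2H)}$, so that $\sigma_h>0.4$. At the end of the epoch the server replaces $V$ by

$$V_h'(x)=\min\big\{V_h(x)-\sigma_hU_h^R(x),\ (1+\lambda')\tau_h\big\}.\tag{5}$$

> **Algorithm 1: FedQ-Replay**
> 1. Initialize $N=0$, $b=1/16$ and $V_h=2\tau_h$.
> 2. For $i=1,\dots,L$:
>    - Set $w=b$.
>    - For $t=0,\dots,R$: calibrate by (1)–(2), update by (3)–(4), explore and promote.
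>    - Update $V$ by (5).
> 3. Play the last policy $\pi^R$ for the remaining time.

**Scheduling.** The episodes of a deployment are ordered by time and then by agent, and each round uses the next unused episodes. A round may end partway through a group of $M$ simultaneous episodes. The remaining agents then hold their latest trajectory for the next round. When the policy changes, the fewer than $M$ unused episodes are discarded.

The algorithm stops when time runs out. If a required mean has no samples or some $Q^t(z)\le0$, the agents keep their current policy until the end. This does not happen on the good event of our analysis.

### 3.2 Intuition behind the Algorithm Design

**Why greedy policies need many rounds.** In a deterministic MDP, agents that share a deterministic policy and an initial state all collect the same trajectory. If the reward is hidden behind one of $\Theta(SAH)$ triples, they test these one at a time. To do better, the agents must spread out, and a large batch must not be sent to a policy that turns out to be poor.

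**Replay replaces the model.** Planning a well-spread policy requires Bellman backups at triples that the current policy does not visit. We show that $\nu$ episodes of $\mu$ revisit every known triple $\Omega(N(z))$ times, at a regret comparable to that of the past exploration. So the count table suffices to obtain fresh samples wherever they are needed.

**Optimism as a problem with positive costs.** The reference $V$ is optimistic by a margin of at least $\lambda w(z)$ at each triple, and $G(z)$ estimates the actual margin. The quantity $V_h(x)-Q^t(z)$ plays the role of an optimistic action value with the smaller multiplier $\lambda'$. Lowering the multiplier makes every cost positive and at least $\kappa$ times the bonus. Hence a policy of small cost has small uncertainty, and therefore small regret.

**Why the power mean.** With an exact minimum in (4), raising the cost of the best policy may change nothing, because another policy can be equally cheap. The power mean weights all nearly best actions together, so it responds to such an increase. It is also scale-free, which matters because errors at rarely visited states are much larger than errors at typical ones.

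## 4 Performance Guarantees

**Theorem 4.1 (Regret Upper Bound for FedQ-Replay).** *For all $M,S,A,H,T$, with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le O\Big(L^2\iota\sqrt{H^2SAMT}+L^2\iota\,MH^2+L^6\iota^3H^6SA\Big).$$

The burn-in splits into a term $MH^2$, free of $S$ and $A$, and a term $H^6SA$ that is paid once for all agents. Up to logarithms, the first term dominates whenever $H^{10}SA/T\le M\le SAT/H^2$.

*Proof sketch.* We show by induction that $\rho V_1-\rho V_1^\star\le\epsilon_i$ at the start of epoch $i$. This error is bounded by the cost of $\pi^t$ plus the bonuses it collects on triples not yet promoted in the epoch. Triples that remain unpromoted have small counts, so they contribute little. Triples that are promoted raise $U^t$ by a $1/\tilde O(H)$ fraction of their contribution. After $R=\tilde O(H)$ iterations, $U^R$ is therefore a constant fraction of any excess error, and (5) removes that fraction. Appendix C gives the proof. ∎

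**Theorem 4.2 (Communication Cost).** *FedQ-Replay is model-free. With $B=L(R+1)=O\big(H\log(2AH)\log^2(2K)\big)$, it uses at most $2B$ deployments and $(H+2)B$ rounds, and its communication cost is $O(MSAH\cdot B)$.*

*Proof.* There are $B$ iterations. Each deploys two policies and has $H+2$ rounds. The calibration and exploration rounds exchange $O(SAH)$ scalars per agent, including the policies and the list of known triples. Each of the other $H$ rounds concerns one step and exchanges $O(SA)$ scalars per agent. Every party stores a constant number of tables and at most one trajectory, and the server adds up the replies as they arrive. ∎

The next bounds hold for all algorithms, with unlimited memory and unlimited communication between episodes.

**Theorem 4.3 (Lower Bounds).** *Let $S,A,H\ge2$. For every algorithm, the worst-case expected regret is*

*(a) $\Omega\big(\min\{MT,\ MH^2/\log(2M)\}\big)$ with a fixed initial state;*

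*(b) at least $MT/4$ with a fixed initial state, if the algorithm uses at most $\lfloor H/2\rfloor/(2\log_2K+6)$ deployments;*

*(c) $\Omega\big(\min\{MT,\ MH^2S/\log(2M)\}\big)$ if an adversary chooses the initial states and regret is measured at those states.*

Part (b) is essentially due to Zhang et al. (2022). Appendix D derives all three parts from a lock construction of the kind used for such batch lower bounds.

One learner can simulate $M$ agents, so the single-agent lower bound also applies. It gives expected regret $\Omega(\sqrt{H^3SAK})=\Omega(\sqrt{H^2SAMT})$ when $K\ge HSA$, $A\ge2$, and $S=3+(A^d-1)/(A-1)\ge6$ for an integer $d\le H/3$ (Domingues et al., 2021, Theorem 9). For such $S,A,H$ and any $M\ge H^4SA$, FedQ-Replay therefore attains the minimax regret

$$\tilde\Theta\Big(\min\big\{MT,\ \sqrt{H^2SAMT}+MH^2\big\}\Big)\qquad\text{for every }T.$$

## 5 Extension to Local Planning

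Only the first calibration round of each epoch contributes to the leading term of the regret before the final policy is played. The other rounds can be left to a single agent, which removes almost all communication.

FedQ-Local uses the parameters of Section 3.1 with $\delta/M$ in place of $\delta$. Let $L'$ be the first epoch with $\epsilon_{L'}\le M\epsilon_L$.

- In epochs $i<L'$, every agent runs a private copy of Algorithm 1 and plays all its episodes alone.
- In epochs $i\ge L'$, only the copy of agent 1 continues. At the start of the epoch, the server relays its $\mu$ and $V$ to all agents. They share the first calibration round, and the sums are returned to agent 1. Agent 1 plays the remaining rounds alone, while the others keep playing the policy they received.
- The final policy of agent 1 is broadcast.

**Theorem 5.1 (Regret and Communication of FedQ-Local).** *For $M\ge2$, FedQ-Local is model-free, uses $O(\log M)$ rounds, and has communication cost $O(MHSA\log M)$. With probability at least $1-\delta$,*

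$$\mathrm{Regret}(T)\le O\Big(L^2\iota\sqrt{H^2SAMT}+L^6\iota^3MH^6SA\Big).$$

The bounds on rounds and communication hide only absolute constants, and neither depends on $T$. The proof is in Appendix E.

## 6 Conclusion

With stochastic initial states, linear memory limits neither the number of agents that can be used efficiently nor, up to logarithms, how rarely their policy changes. Three gaps remain. The term $H^6SA$ does not appear in the lower bound. FedQ-Replay uses $H+2$ rounds for every two deployments. Its number of deployments grows as $\log^2K$, whereas a model-based learner needs only $\log\log K$.

## A Related Works

**Single-agent episodic MDPs.** Model-based algorithms attain the minimax regret (Azar et al., 2017), even without burn-in (Zhang et al., 2024). Model-free guarantees began with Jin et al. (2018) and reached the minimax rate in Zhang et al. (2020). Li et al. (2021) and Zhang et al. (2025) have the lower-order term $H^6SA$, which Theorem 4.1 matches up to logarithms.

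**Federated and distributed RL.** Besides the works in Table 1, Liang et al. (2026) treat linear MDPs. Woo et al. (2023) and Salgia and Chi (2024) analyze federated Q-learning with a generative model or fixed behavior policies, so exploration does not arise. The private initial phase of FedQ-Local follows the bandit protocol of Wang et al. (2020). For the related problem of delayed feedback, Howson et al. (2023) obtain an additive cost of order $H^2SA$ per unit of delay.

**RL with low switching cost and batched RL.** The model-free algorithms of Bai et al. (2019) and Zhang et al. (2020) switch $O(H^3SA\log T)$ and $O(H^2SA\log T)$ times. With a stored model, Qiao et al. (2022) need $O(HSA\log\log T)$ switches and Zhang et al. (2022) need $O(H+\log\log T)$ batches. The latter is the closest result to ours. Run on $M$ agents, it also has overhead $\tilde O(MH^2)$. However, it stores the transition model, and its regret bound contains terms such as $S^{11/2}A^{9/2}H^{17/2}$.

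**Sources of the techniques.**

- Optimistic treatment of unknown triples goes back to Brafman and Tennenholtz (2002).
- Reference functions come from Sidford et al. (2018) and Zhang et al. (2020). Estimating monotone increments, as in (3), appears in Jin et al. (2024).
- Agarwal et al. (2020) and Zanette and Wainwright (2022) regenerate data by replaying a stored list of policies. We replace the list by one count table, using an empirical form of the mixture argument of Derman and Strauch (1966).
- The iterations within an epoch are inspired by parallel algorithms for blocking flows (Cohen, 1995) and positive linear programs (Luby and Nisan, 1993).

## B Auxiliary Lemmas

Throughout, we imagine the algorithm running to the end of epoch $L$ even if time runs out earlier. This can only increase the regret.

**Lemma B.1.** *Let $Y_1,Y_2,\dots$ be adapted random variables with values in an interval of length $C$, and let $0<s\le1/C$. With probability at least $1-2e^{-\iota}$, for all $n$,*

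$$\Big|\sum_{j\le n}(Y_j-\mathbb E_{j-1}Y_j)\Big|\le s\sum_{j\le n}\mathrm{Var}_{j-1}(Y_j)+\frac\iota s .$$

*If $Y_j\in[0,C]$ and $s=\alpha/C$, the right side is at most $\alpha\sum_{j\le n}\mathbb E_{j-1}Y_j+C\iota/\alpha$.*

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes $\exp\big(\pm s\sum(Y_j-\mathbb E_{j-1}Y_j)-s^2\sum\mathrm{Var}_{j-1}(Y_j)\big)$ are supermartingales. Apply Ville's inequality. For the last claim, use $\mathrm{Var}_{j-1}(Y_j)\le C\,\mathbb E_{j-1}Y_j$. ∎

Our potential is built from the function

$$\Psi(q,\Delta)=q\big(1-(1+\Delta/q)^{-p}\big)\quad(q>0,\ \Delta\ge0),\qquad\Psi(0,\Delta)=0 .$$

**Lemma B.2 (Power means).**

*(a) $\Psi$ is concave, positively homogeneous, superadditive, and nondecreasing in each argument. Moreover, $\Psi(q,\Delta+\Delta')\le\Psi(q,\Delta)+p\Delta'$ for $\Delta'\ge0$.*

*(b) If $\Delta\ge q/p$, then $\Psi(q,\Delta)\ge q/2$. If $q\le5H$, then $\Psi(q,\Delta\wedge1)\ge(1-\xi)\Psi(q,\Delta)$.*

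*(c) Let $0<Q_a\le Q_a'$ for all actions $a$. Let $U,\pi$ be obtained from $Q$ by (4), and $U'$ from $Q'$. Then*

$$\min_aQ_a\le\sum_a\pi_aQ_a\le U\le A^{1/p}\min_aQ_a,\qquad \Psi(U,U'-U)\ge\sum_a\pi_a\Psi(Q_a,Q_a'-Q_a).$$

*Proof.* (a) The function $\psi(y)=1-(1+y)^{-p}$ is concave, increasing and $p$-Lipschitz on $[0,\infty)$, with $\psi(0)=0$. Its perspective $\Psi(q,\Delta)=q\psi(\Delta/q)$ is therefore concave and homogeneous, hence superadditive. Its derivative in $q$ is $\psi(y)-y\psi'(y)\ge0$, where $y=\Delta/q$.

(b) The first claim follows from $(1+1/p)^p\ge2$. For the second, $(1+\frac1{5H})^{-p}\le e^{-p/(6H)}\le\xi$. Thus $\Psi(q,1)\ge(1-\xi)q\ge(1-\xi)\Psi(q,\Delta)$.

(c) Put $y_a=U/Q_a$, so that $\frac1A\sum_ay_a^p=1$. This gives $y_a\le A^{1/p}$. By Jensen's inequality, $\zeta:=\frac1A\sum_ay_a^{p+1}\ge1$. Since $\pi_a=y_a^{p+1}/(A\zeta)$, we get $\sum_a\pi_aQ_a=U/\zeta\le U$. Finally,

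$$\Psi(U,U'-U)=\frac UA\sum_ay_a^p\Big(1-\big(Q_a/Q_a'\big)^p\Big)=\zeta\sum_a\pi_a\Psi(Q_a,Q'_a-Q_a).\qquad∎$$

For an exploration episode with policy $\pi$, let $\bar d(z)\le d^\pi(z)$ be the probability of visiting $z$ with all earlier triples of the episode known. Let $\bar N(z)$ be the sum of $\bar d(z)$ over the $\nu$ exploration episodes so far. This is the compensator of $N(z)$.

**Lemma B.3 (Good event).** *With probability at least $1-\delta$, the following hold for every $z$.*

*(E1) After each exploration round, $|N(z)-\bar N(z)|\le\xi\bar N(z)+\iota/\xi$.*

*(E2) In each replay round, $k(z)\ge\Lambda\nu\,d^\mu(z)/2-2\iota$.*

*(E3) Whenever $z$ is calibrated and $0\le V\le2H$,*
$$|(\hat P_z-P_z)(D_z-\eta D_z^2)|\le\eta P_zD_z^2+\frac{4\iota}{\eta k(z)}.$$

*Within an epoch, let $\hat P_z^sf^s$ be the empirical mean used for $z$ in (3) in iteration $s$. Let $z$ be known in iteration $t$. Suppose that $0\le f^s\le5H$ and $k(z)\ge\theta/(8w(z))$ in all these rounds with $s\le t$. Then*

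*(E4) $\big|\sum_{s\le t}(\hat P^s_z-P_z)f^s\big|\le\xi\sum_{s\le t}P_zf^s+\kappa w(z)/2$;*

*(E5) $\hat P_z^tf^t\ge(1-\xi)P_z(f^t\wedge1)-\kappa w(z)/(2R)$.*

*Proof.* (E1) and (E2) follow from Lemma B.1 with $C=1$ and $\alpha=\xi$ or $\alpha=1/2$.

The functions used in a round depend only on episodes of earlier rounds. Reveal the episodes of the current round up to their actions at step $h$. This determines $k(z)$, and the next states of the visits to $z$ are then independent with law $P_z$.

For (E3), note that $|D_z-\eta D_z^2|\le2|D_z|\le4H$, so the variance is at most $4P_zD_z^2$. Apply Lemma B.1 with parameter $\eta/4\le1/(8H)$.

For (E4), apply the lemma across the epoch to the terms $f^s(x')/k(z)$, replacing them by $0$ in rounds where the hypotheses fail. These terms lie in $[0,40Hw(z)/\theta]$. With $\alpha=\xi$, the additive error is $2.5H\kappa w(z)/R\le\kappa w(z)/2$.

For (E5), apply the lemma to $f^t\wedge1$ and use $\iota/(\xi k(z))\le\kappa w(z)/(2R)$.

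A union bound over five statements, $Z$ triples and $L(R+1)(H+2)$ rounds finishes the proof. ∎

We work on this event from now on. Define the *loss* of an exploration episode as

$$\mathrm{reg}(\pi)+\sum_{z\text{ unknown}}\bar d(z)\tau_h,$$

where "unknown" refers to the time of the episode.

**Lemma B.4 (Replay).** *In every replay round:*

*(a) each known $z$ has $k(z)\ge\Lambda\theta/(8w(z))$, and $k(z)\ge\Lambda H\theta/(8w(z))$ if $b(z)<1/32$;*

*(b) $\nu\,\mathrm{reg}(\mu)$ is at most twice the total loss of the exploration episodes so far.*

*Proof.* A known triple has $N(z)\ge32\theta\ge\iota/\xi^2$. By (E1), the ratio $N(z)/\bar N(z)$ lies in $[e^{-3\xi},e^{3\xi}]$. Hence, for known $z$, $\mu_h(a\mid x)$ is within a factor $e^{6\xi}$ of

$$\bar N(z)\Big/\sum_{a':\,(x,a',h)\text{ known}}\bar N(x,a',h).\tag{6}$$

Let $\bar N_h(x)=\sum_a\bar N(x,a,h)$, and let $\bar N^0(z)$ be the part of $\bar N(z)$ accrued while $z$ was unknown. Then

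$$\bar N_1=\nu\rho,\qquad \bar N_{h+1}(x')=\sum_{z\text{ known, at step }h}\big(\bar N(z)-\bar N^0(z)\big)P_z(x').\tag{7}$$

(a) We claim that $\nu$ times the probability that $\mu$ reaches $x$ at step $h$ is at least $e^{-6\xi(h-1)}\bar N_h(x)$. This holds for $h=1$. If it holds for $h$, then (6) gives $\nu d^\mu(z)\ge e^{-6\xi h}\bar N(z)$ for known $z$ at step $h$, and (7) gives the claim for $h+1$.

It follows that $\nu d^\mu(z)\ge N(z)/2$ for known $z$. By (E2), $k(z)\ge\Lambda N(z)/8$. The promotion rule ensures $N(z)b(z)\ge\theta$ for known $z$, and $N(z)b(z)\ge H\theta$ if $b(z)<1/32$. Since $b\le w$, part (a) follows.

(b) Let $f_h=V_h^\star-V_h^\mu\in[0,\tau_h]$ and $F_h=\sum_x\bar N_h(x)f_h(x)$. We have $f_h(x)=\sum_a\mu_h(a\mid x)\big(\mathrm{gap}(z)+P_zf_{h+1}\big)$. With sums over the triples of step $h$, (6) and (7) give

$$\begin{aligned}F_h&\le\sum_{z\text{ unknown}}\bar N(z)\tau_h+e^{6\xi}\sum_{z\text{ known}}\bar N(z)\big(\mathrm{gap}(z)+P_zf_{h+1}\big)\\&\le e^{6\xi}\Big(F_{h+1}+\sum_z\big(\bar N(z)\,\mathrm{gap}(z)+\bar N^0(z)\tau_h\big)\Big).\end{aligned}$$

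Unroll this recursion, using $F_1=\nu\,\mathrm{reg}(\mu)$ and $e^{6\xi H}\le2$. Each exploration episode contributes at most its loss to the resulting sum, because $\sum_z\bar d(z)\,\mathrm{gap}(z)\le\mathrm{reg}(\pi)$. ∎

## C Proof of Theorem 4.1

Define the slack and the error of the reference function by

$$g(z)=V_h(x)-r(z)-P_zV_{h+1},\qquad \Gamma=\rho V_1-\rho V_1^\star .$$

We prove by induction that the following hold at the start of epoch $i$.

- **(I1)** $V_h(x)\le(1+\lambda)\tau_h$, with equality if some $(x,a,h)$ is unknown.
- **(I2)** $g(z)\ge\lambda w(z)$ for all $z$.
- **(I3)** $\Gamma\le\epsilon_i$.

They hold for $i=1$, where $V_h=2\tau_h$ and $g\ge1$. Note that (I2) implies $V\ge V^\star$, so $0\le V\le2H$ and $\Gamma\ge0$. In Sections C.1 and C.2 we fix an epoch in which (I1)–(I3) hold, and we often omit the argument $z$.

### C.1 Bounds on $G$ and $Q^t$

Let $\chi(z)=2\eta_iP_zD_z^2$, so that $\chi\le1/32$.

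**Lemma C.1.** *Every calibrated triple satisfies $\lambda w\le G\le g\le G+2w+\chi$. Every policy $\pi$ satisfies $\sum_zd^\pi(z)\chi(z)\le\epsilon_i/16$.*

*Proof.* We first check that $4\iota/(\eta k(z))\le w/2$. If $b=1/32$, this follows from Lemma B.4(a) and $\theta\ge64\iota/\eta_0$. Otherwise $z$ is calibrated at $t=0$, and it follows from Lemma B.4(a) and the choice of $\Lambda_i$.

Since $P_zD_z-r=g$, (E3) now gives

$$g-2\eta P_zD_z^2-w\ \le\ \hat P_z(D_z-\eta D_z^2)-r-w/2\ \le\ g.$$

If $b=1/32$, then $2\eta P_zD_z^2\le1/32\le w$. Otherwise $2\eta P_zD_z^2=\chi$. Together with (I2), this proves the first claim.

For the second, write $v_h=V_h(x_h)$ along a trajectory of $\pi$. We have

$$(v_h-v_{h+1})^2=v_{h+1}^2-v_h^2+2v_h(v_h-v_{h+1}).$$

The conditional mean of $v_h-v_{h+1}$ is $g+r\ge0$, and $v_h\le2H$. Hence $\mathbb E\sum_h(v_h-v_{h+1})^2\le4H\,\rho V_1\le8H^2$. Finally, $16H^2\eta_i\le\epsilon_i/16$. ∎

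By (2) and Lemma C.1, a known triple satisfies

$$\kappa w\le c^t\le g-\lambda'b,\qquad\text{and}\qquad c^t\ge w/4\ \text{ if it has been promoted in this epoch.}\tag{8}$$

**Lemma C.2.** *The following hold in each iteration $t$.*

*(a) For known $z$, $\ |Q^t-c^t-P_zU^t_{h+1}|\le\xi P_zU^t_{h+1}+\kappa w/2$.*

*(b) For all $z$, $\ \sigma_hU_h^t(x)\le c^t(z)+\mathbb I[z\text{ known}]\,\sigma_{h+1}P_zU^t_{h+1}$. Moreover, $0<\sigma_hU^t_h\le V_h$, so $U_h^t\le5H$.*

*(c) $U^t_h(x)\ge V_h(x)-(1+\lambda')\tau_h$. For known $z$, $\ Q^t(z)\ge V_h(x)-(1+\lambda')\tau_h+1/8$.*

*(d) For $t\ge1$, $\ Q^t\ge Q^{t-1}$ and $U^t\ge U^{t-1}$. If $z$ has just become known, then $Q^t(z)\ge Q^{t-1}(z)+1/8$.*

*Proof.* We use induction on $t$ and, within an iteration, backward induction on $h$.

(a) By (3), $Q^t=c^t+\sum_{s\le t}\hat P_z^sf^s$, where $\sum_sf^s=U^t_{h+1}$. Each $f^s$ takes values in $[0,5H]$ by (b) and (d) at step $h+1$. So (a) follows from Lemma B.4(a) and (E4). Combining it with (8) gives, for known $z$,

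$$\tfrac12c^t+(1-\xi)P_zU^t_{h+1}\le Q^t\le\tfrac32c^t+(1+\xi)P_zU^t_{h+1}.\tag{9}$$

In particular, $Q^t>0$.

(b) We have $U_h^t(x)\le A^{1/p}Q^t(z)$ and $A^{1/p}(1+\xi)\le e^{1/(2H)}$. The first claim follows from (9), or from $Q^t=c^t$ if $z$ is unknown. Its right side is at most $g+P_zV_{h+1}\le V_h(x)$ if $z$ is known. It equals $\kappa\tau_h\le V_h(x)$ if $z$ is unknown.

(c) If $z$ is unknown, then $Q^t=\kappa\tau_h=V_h(x)-(1+\lambda')\tau_h$ by (I1). If $z$ is known, then (a) and Lemma C.1 give

$$Q^t\ge g+P_zU^t_{h+1}-\big(2w+\chi+(\lambda'+\kappa/2)w+5H\xi\big)\ge g+P_zU^t_{h+1}-\tfrac5{16}.$$

By (c) at step $h+1$,

$$g+P_zU^t_{h+1}\ge V_h(x)-1-(1+\lambda')\tau_{h+1}=V_h(x)-(1+\lambda')\tau_h+\lambda'.$$

Now use $\lambda'\ge1/2$ and $U^t_h(x)\ge\min_aQ^t(x,a,h)$.

(d) For a triple that stays unknown, $Q^t=Q^{t-1}$. For one that has just become known, apply (c) and (I1). For the others, both increments in (3) are nonnegative. The power mean is monotone, so $U^t_h\ge U^{t-1}_h$. ∎

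### C.2 Progress in One Epoch

Let $u=\rho U_1^R$. Write $\langle f\rangle_t=\sum_z\bar d(z)f(z)$, where $\bar d$ belongs to the exploration round of iteration $t$. Define

$$\beta^t(z)=\begin{cases}\tau_h&\text{if $z$ is unknown in iteration $t$},\\ w(z)&\text{if $z$ is known and not yet promoted in this epoch},\\0&\text{otherwise.}\end{cases}$$

**Lemma C.3.** *For every $t$,*

$$\kappa\langle\beta^t\rangle_t\le\langle c^t\rangle_t\le3u,\qquad \Gamma+\mathrm{reg}(\pi^t)\le33u+3\langle\beta^t\rangle_t+\epsilon_i/16 .$$

*Proof.* By (2) and (8), $\kappa\beta^t\le c^t$. By Lemma B.2(c), $U^t_h(x)\ge\sum_a\pi^t_h(a\mid x)Q^t(z)$. Unrolling this with (9) until the first unknown triple gives

$$u\ge\rho U_1^t\ge\tfrac12(1-\xi)^H\langle c^t\rangle_t\ge\langle c^t\rangle_t/3 .$$

Telescoping $V$ along the same stopped trajectory, and dropping the later rewards, gives

$$\Gamma+\mathrm{reg}(\pi^t)=\rho V_1-\rho V_1^{\pi^t}\le\big\langle g\,\mathbb I[\text{known}]+V\,\mathbb I[\text{unknown}]\big\rangle_t .$$

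We bound the integrand in three cases, using Lemma C.1 and (8).

- An unknown triple has $V_h(x)\le2\beta^t$.
- A known triple not yet promoted in this epoch has $g\le c^t+3\beta^t+\chi$.
- A triple promoted in this epoch has $g\le c^t+\frac52w+\chi\le11c^t+\chi$.

The integrand is thus at most $11c^t+3\beta^t+\chi$, which proves the claim. ∎

The next lemma is the reason that the number of iterations does not grow with $S$.

**Lemma C.4.** $\displaystyle\frac1R\sum_{t=0}^{R-1}\langle\beta^t\rangle_t\le12.5\,u+\frac{33}{400}\epsilon_i$.

*Proof.* Let $I^t(z)$ indicate that $z$ is promoted at the end of iteration $t$. We treat the terms with $I^t=1$ and $I^t=0$ separately.

**Step 1: promoted triples.** Fix $t<R$. Let $\Delta$ denote the increment from iteration $t$ to iteration $t+1$, and put

$$\Phi_h(x)=\Psi\big(U_h^t(x),\Delta U_h(x)\big),\qquad\Phi(z)=\Psi\big(Q^t(z),\Delta Q(z)\big).$$

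By Lemma B.2(c),

$$\Phi_h(x)\ge\sum_a\pi^t_h(a\mid x)\Phi(z).\tag{10}$$

Suppose $z$ is unknown in iteration $t$. If $I^t(z)=1$, then $\Delta Q\ge1/8\ge\kappa\tau_h/p$ by Lemma C.2(d). So Lemma B.2(b) gives

$$\Phi(z)\ge\tfrac\kappa2\beta^tI^t.\tag{11}$$

Suppose $z$ is known in iteration $t$. By (3), (E5) and (8),

$$\Delta Q+\frac{c^t}{2R}\ge\Delta c+(1-\xi)P_z(\Delta U_{h+1}\wedge1).$$

We combine this with the lower bound in (9). The Lipschitz bound, monotonicity, superadditivity and Lemma B.2(b) give, in turn,

$$\begin{aligned}\Phi(z)+\frac{p\,c^t}{2R}&\ge\Psi\Big(\tfrac12c^t+(1-\xi)P_zU^t_{h+1},\ \Delta c+(1-\xi)P_z(\Delta U_{h+1}\wedge1)\Big)\\&\ge\Psi\big(\tfrac12c^t,\Delta c\big)+(1-\xi)^2P_z\Phi_{h+1}.\end{aligned}$$

If $I^t(z)=1$, then $\Delta c=\lambda'w/2\ge\kappa w/2$ and $c^t/2\ge\kappa w/2$. In that case $\Psi(\frac12c^t,\Delta c)\ge\kappa w/4$. Therefore

$$\Phi(z)\ge\tfrac\kappa4\beta^tI^t-\frac{p\,c^t}{2R}+(1-\xi)^2P_z\Phi_{h+1}.\tag{12}$$

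Inequalities (10)–(12) hold for the realized tables. We unroll them along $\pi^t$ until the first unknown triple. Since $\Phi_1\le p\,\Delta U_1$ and $(1-\xi)^{2H}\ge4/5$,

$$p\,\rho(U_1^{t+1}-U_1^t)\ge\frac\kappa5\langle\beta^tI^t\rangle_t-\frac p{2R}\langle c^t\rangle_t .$$

Sum over $t<R$. The left side telescopes to at most $pu$, and $\langle c^t\rangle_t\le3u$. Hence

$$\sum_{t<R}\langle\beta^tI^t\rangle_t\le12.5\,pu/\kappa\le12.5\,Ru.$$

**Step 2: triples that are not promoted.** Fix $z$, and let $s<R$ be the last iteration with $\beta^s(z)(1-I^s(z))>0$, if there is one. The value $\beta^t(z)$ is the same for all $t\le s$.

After the exploration round of iteration $s$, the triple failed the promotion test. So $N(z)<32\theta$ if it is unknown, and $N(z)w<2H\theta$ if it is known. In both cases (E1) gives $\beta^s(z)\bar N(z)\le33H\theta$.

Each iteration $t\le s$ added $n_i\bar d(z)$ to $\bar N(z)$. Summing over $z$, we obtain

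$$\sum_{t<R}\langle\beta^t(1-I^t)\rangle_t\le\frac{33ZH\theta}{n_i}\le\frac{33}{400}R\epsilon_i .\qquad∎$$

**Lemma C.5.** *Properties (I1)–(I3) hold at the start of the next epoch. Every exploration episode of epoch $i$ has loss $O(L\epsilon_i)$.*

*Proof.* Suppose some $(x,a,h)$ is unknown in iteration $R$. Lemma C.2(b) and (I1) give

$$V_h(x)-\sigma_hU^R_h(x)\ge V_h(x)-\kappa\tau_h=(1+\lambda')\tau_h.$$

With (5), this proves (I1).

Let $g'$ be the slack of $V'$. If $V'_h(x)=(1+\lambda')\tau_h$, then $g'\ge\lambda'\ge\lambda'b$. Otherwise all actions at $(x,h)$ are known in iteration $R$, and Lemma C.2(b) and (8) give

$$g'\ge g-\sigma_hU_h^R(x)+\sigma_{h+1}P_zU^R_{h+1}\ge g-c^R\ge\lambda'b .$$

The last promotions only decrease $b$, so (I2) holds.

Average Lemma C.3 over $t<R$ and apply Lemma C.4. This gives $\Gamma\le71u+\epsilon_i/2$. By (5) and $\Gamma\le\epsilon_i$, the new error satisfies

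$$\Gamma'\le\Gamma-0.4u\le\Gamma-\frac{0.4}{71}\Big(\Gamma-\frac{\epsilon_i}2\Big)\le\Big(1-\frac1{355}\Big)\epsilon_i\le\epsilon_{i+1}.$$

This proves (I3).

Finally, $\Gamma'\ge0$ implies $u\le2.5\epsilon_i$. The loss of an episode of $\pi^t$ is at most $\mathrm{reg}(\pi^t)+\langle\beta^t\rangle_t$. By Lemma C.3, this is at most $33u+12u/\kappa+\epsilon_i/16=O(L\epsilon_i)$. ∎

### C.3 Summing the Regret

**Exploration rounds.** We have $(R+1)n_i\epsilon_i=O(ZH\theta)$. By Lemma C.5, the total loss of all exploration episodes is at most a deterministic quantity $\mathcal E=O(L^2ZH\theta)$.

**Replay rounds.** By Lemma B.4(b), a round of multiplicity $\Lambda$ has regret at most $2\Lambda\mathcal E$. The rounds of multiplicity $1$ therefore cost

$$O(LRH\,\mathcal E)=O(L^6\iota^3H^6SA).\tag{13}$$

The first calibration round of epoch $i$ costs

$$2\Lambda_i\mathcal E=O\Big(\mathcal E+L^2\iota H^3SA\,(1+1/\epsilon_i)\Big).\tag{14}$$

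The sequence $1/\epsilon_i$ is geometric, and $1/\epsilon_L\le1+2\sqrt{K/(H^3SA)}$. So the sum of (14) over $i$ is $O(L^2\iota\sqrt{H^3SAK})$, plus terms dominated by (13).

**Discarded episodes.** Each of the at most $2L(R+1)$ deployments discards fewer than $M$ episodes. These cost $O(MHLR)=O(L^2\iota MH^2)$.

**The final policy.** By Lemma C.5, it costs $O(KL\epsilon_L)=O(L\sqrt{H^3SAK})$.

Adding the four contributions and using $HK=MT$ proves Theorem 4.1. ∎

## D Proof of Theorem 4.3

Let $H'=\lfloor H/2\rfloor$. The MDP has $S-1$ live states and one absorbing dead state with reward $0$. Each live state $x$ has a key $(a_{x,1},\dots,a_{x,H'})$ of independent uniform actions. At step $h\le H'$, the action $a_{x,h}$ keeps the agent at $x$, every other action leads to the dead state, and the reward is $0$. At later steps, a live state is absorbing and pays $1$. An episode that does not play the whole key loses at least $H/2$.

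Consider successive groups of $n$ episodes starting from $x$, with the policies of each group fixed before it begins. Draw in advance the action sequence that each episode would play while staying at $x$. We reveal a growing prefix of the key to the learner. After a group, let $k$ be the largest number of consecutive symbols, starting from the first unrevealed one, that some sequence matches. Reveal $k+1$ more symbols, or all that remain.

The revealed symbols determine every trajectory of the group, and the other symbols remain independent and uniform. Given the past, $\Pr(k\ge j)\le n2^{-j}$. Therefore

$$\mathbb E[k+1]\le\log_2n+3=:\gamma_n.$$

An episode in the first $j$ groups can succeed only if all $H'$ symbols have been revealed after group $j$. By Markov's inequality, this has probability at most $j\gamma_n/H'$.

For (a), let the groups be the sets of $M$ simultaneous episodes, and put

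$$J_0=\max\{1,\lfloor H'/(2\gamma_M)\rfloor\}\ge H'/(4\gamma_M).$$

Each episode in the first $J_0$ groups fails with probability at least $1/2$. If $J_0=1$, this holds because the first symbol is uniform. The expected regret is thus at least $\frac{MH}4\min\{J,J_0\}$.

For (b), let the groups be the deployments, each extended to $J$ episodes per agent, so that $n=K$. With probability at least $1/2$ no episode succeeds. The expected regret is at least $KH/4=MT/4$.

For (c), the adversary starts all agents from each live state in turn, for $J_0$ episodes each. The keys are independent, so the expected regret is at least $\frac{MH}4\min\{J,(S-1)J_0\}$.

In each case, some fixed choice of keys attains the bound. ∎

## E Proof of Theorem 5.1

Since $\epsilon_{L'}\le M\epsilon_L$, we have $L-L'\le400\log M$. Each epoch $i\ge L'$ needs a constant number of messages of size $O(SAH)$ per agent, as does the final broadcast. This proves the communication bounds. The memory bound is the same as in Theorem 4.2.

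The schedule is deterministic, so all private copies finish at the same time. The analysis of Appendices B and C does not depend on which agent plays an episode. By a union bound, it applies to all copies with probability at least $1-\delta$. We bound the regret in four parts.

**Exploration rounds and rounds of multiplicity $1$.** By (13), these cost $O(L^6\iota^3H^6SA)$ per copy.

**First calibration rounds.** The cost (14) is paid $M$ times for $i<L'$ and once for $i\ge L'$. Since $\epsilon_i>M\epsilon_L$ for $i<L'$,

$$M\sum_{i<L'}\frac1{\epsilon_i}+\sum_{i\ge L'}\frac1{\epsilon_i}=O\Big(\frac1{\epsilon_L}\Big).$$

These rounds therefore cost $O(L^2\iota\sqrt{H^2SAMT})$, plus at most $M$ times the bound (13). Rounding the shared rounds up to multiples of $M$ episodes adds at most $MHL$.

**Waiting agents.** Let $\nu_i$ be the value of $\nu$ at the start of epoch $i$. In an epoch $i\ge L'$, each waiting agent plays at most $(R+1)(H+2)\nu_{i+1}$ episodes of the broadcast policy $\mu$.

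- For $i\ge2$, we have $\nu_{i+1}\le3\nu_i$, so Lemma B.4(b) gives $\nu_{i+1}\,\mathrm{reg}(\mu)\le6\mathcal E$.
- For $i=1$, we have $\nu_2\,\mathrm{reg}(\mu)\le H\nu_2=O(ZH\theta)$.

Summing over epochs, the regret of each waiting agent is also bounded by (13).

**The final policy.** As before, it costs $O(L\sqrt{H^2SAMT})$.

Adding the four parts proves the theorem. ∎
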